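# A Short Proof of the Excess Risk Bound for Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized treatment rules are often estimated by outcome weighted learning (OWL), which minimizes a reward-weighted surrogate loss. For an arbitrary nonnegative loss, Wang (2026a) bounded the excess 0–1 risk through a convexified transform $\Psi$, and derived consistency and calibration when $\Psi$ is positive definite. In this article, we obtain all parts of that theorem from one linear inequality. The proof is self-contained. It needs no structural lemma on the transform, no appeal to Jensen's inequality, and no measurable selection theorem. The same approach identifies $\Psi$ with a rescaling of the classification $\psi$-transform and shows that positive definiteness is equivalent to policy-calibration.

**Keywords:** Calibration; Convex conjugate; Individualized treatment rule; Surrogate loss

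## 1 Introduction

When patients respond differently to the available therapies, treatment should depend on their characteristics. An individualized treatment rule (ITR) specifies that dependence. Consider a trial with covariates $X\in\mathcal X$, treatment $A\in\{1,-1\}$, reward $R\ge0$, and propensity score $\pi(a,x)=P(A=a\mid X=x)>0$. The value of a rule $d$ is

$$V(d)=\mathbb E\left[\frac{R}{\pi(A,X)}\,\mathbb I(A=d(X))\right]$$

(Qian and Murphy 2011). Maximizing it is a weighted classification problem, which OWL makes tractable by means of a surrogate loss (Zhao et al. 2012). One must then show that a small excess surrogate risk forces a small loss of value.

For unweighted classification, this question was answered by Zhang (2004) and, for general margin losses, by the $\psi$-transform of Bartlett et al. (2006). Steinwart (2007) and Scott (2010, 2011) treated wider classes of problems, including cost-sensitive ones. In OWL, bounds for particular losses were given by Zhao et al. (2012), Zhou et al. (2017), and Zhao et al. (2019). Wang (2026a, Theorem 2.5) covered every nonnegative loss by introducing the $\Psi$-transform, and Wang (2026b) applied the result to neural networks.

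As described in Wang (2026a), the proof combines Jensen's inequality with a ten-part lemma, one part of which uses the Berge maximum theorem. The shortest alternative known to us absorbs the weights into the distribution and then applies the theorem of Bartlett et al. (2006). This change of measure appears in Zadrozny et al. (2003), Bennett and Kallus (2020), and Kitagawa et al. (2021). That route rests on the classification theorem and its supporting lemma, and it still requires a comparison of $\Psi$ with $\psi$.

This article makes two contributions. First, we prove Wang's theorem directly from the definitions, using a linear inequality with an additive offset. Second, we identify the offset and deduce that $\Psi$ is a rescaling of $\psi$ for every loss. This yields the converse of the theorem's last assertion.

Section 2 states the theorem and the linear inequality, and compares the argument with earlier ones. Section 3 gives the consequences for $\Psi$, and Section 4 concludes. The proofs follow in the supplementary material, where Section S1 contains the entire proof of the main theorem.

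## 2 Bounding Excess Risk by Excess Surrogate Risk

Let $T:\mathbb R\to[0,\infty)$ be Borel measurable, and set $\operatorname{sign}(0)=1$; the opposite convention works equally well. For measurable $f:\mathcal X\to\mathbb R$, define

$$\mathcal R(f)=\mathbb E\left[\frac{R\,\mathbb I(A\ne\operatorname{sign}f(X))}{\pi(A,X)}\right],\qquad \mathcal R_T(f)=\mathbb E\left[\frac{R\,T(Af(X))}{\pi(A,X)}\right].$$

Their infima over all such $f$ are $\mathcal R^*$ and $\mathcal R_T^*$. Put $\mu_a(x)=\mathbb E[R\mid X=x,A=a]$ and

$$W=\mathbb E[R/\pi(A,X)]=\mathbb E[\mu_1(X)+\mu_{-1}(X)].$$

For a pair $\mu=(\mu_1,\mu_{-1})\in[0,\infty)^2$, write $\|\mu\|=\mu_1+\mu_{-1}$ and

$$C_T(p,\mu)=\mu_1T(p)+\mu_{-1}T(-p),$$

$$C_T^*(\mu)=\inf_{p\in\mathbb R}C_T(p,\mu),\qquad C_T^-(\mu)=\inf_{p:\,p(\mu_1-\mu_{-1})\le0}C_T(p,\mu).$$

The gap $G=C_T^--C_T^*$ is finite and nonnegative, and $G(t\mu)=tG(\mu)$ for $t\ge0$. Conditioning on $X$ gives

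$$\mathcal R(f)=\mathbb E\big[\mu_{-\operatorname{sign}f(X)}(X)\big],\qquad \mathcal R_T(f)=\mathbb E\big[C_T(f(X),\mu(X))\big].\tag{1}$$

In particular, $\mathcal R^*=\mathbb E[\min_a\mu_a(X)]$, attained at $f=\mu_1-\mu_{-1}$.

### 2.1 The $\Psi$-Transform and the Main Theorem

The two definitions and the theorem below are due to Wang (2026a).

**Definition 2.1 (Policy-Calibration).** The loss $T$ is policy-calibrated if $G(\mu)>0$ whenever $\mu_1\ne\mu_{-1}$.

**Definition 2.2 ($\Psi$-Transform).** Fix $0<M<\infty$. For $v\in[0,M]$, let

$$\tilde\Psi(v)=\inf\{G(\mu):\ \mu\in[0,\infty)^2,\ |\mu_1-\mu_{-1}|=v,\ \|\mu\|\le M\}.$$

The transform $\Psi$ is the Fenchel–Legendre biconjugate of $\tilde\Psi$. Writing the first conjugate as $M\kappa$, this means

$$M\kappa(s)=\sup_{0\le v\le M}\{sv-\tilde\Psi(v)\},\qquad \Psi(v)=\sup_{s\in\mathbb R}\{sv-M\kappa(s)\}.\tag{2}$$

As in Wang (2026a), $M$ bounds the conditional means: the theorem concerns distributions with $\|\mu(X)\|\le M$ almost surely.

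**Theorem 2.1.**

1. *For every nonnegative loss $T$, every such distribution, and every measurable $f$,*
$$\Psi(\mathcal R(f)-\mathcal R^*)\le\mathcal R_T(f)-\mathcal R_T^*.$$

2. *Suppose $\Psi$ is positive definite, that is, $\Psi(0)=0$ and $\Psi>0$ on $(0,M]$. Then:*

   a. *A sequence $(\theta_i)$ in $[0,M]$ tends to $0$ exactly when $\Psi(\theta_i)\to0$.*

   b. *For every such distribution and all measurable $f_i$, if $\mathcal R_T(f_i)\to\mathcal R_T^*$, then $\mathcal R(f_i)\to\mathcal R^*$.*

   c. *The loss $T$ is policy-calibrated.*

Our proof of part 2b needs only $W<\infty$, so it also allows unbounded conditional means.

### 2.2 A Linear Inequality Between Excess Risks

The proof rests on one inequality, stated first for a single pair $\mu$ and then for the population.

**Lemma 2.2.** *Let $s\in\mathbb R$. For every $\mu\in[0,\infty)^2$,*

$$s\,|\mu_1-\mu_{-1}|\le G(\mu)+\kappa(s)\|\mu\|.\tag{3}$$

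*For every distribution with $W<\infty$ and every measurable $f$,*

$$s\,(\mathcal R(f)-\mathcal R^*)\le\mathcal R_T(f)-\mathcal R_T^*+\kappa(s)W.\tag{4}$$

Part 1 of the theorem is the supremum of (4) over $s$. Positive definiteness supplies slopes $s>0$ for which $\kappa(s)/s$ is arbitrarily small. Parts 2a, 2b, and 2c then follow by dividing (2), (4), and (3), respectively, by $s$.

### 2.3 Comparison With Earlier Proofs

The comparison of conditional risks at a fixed covariate value is that of Bartlett et al. (2006); Scott (2010, Theorem 1) gives a compact version of their argument. The simplification lies in the two steps that surround it.

First, those proofs form the convex envelope at the outset and must then establish enough about it to apply Jensen's inequality and to invert the bound. We keep the slope $s$ fixed until the last line. Concavity and continuity of $C_T^*$ and $C_T^-$ are never used, nor are continuity, monotonicity, and invertibility of $\Psi$. The same inequality proves both the bound and its three consequences.

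Second, those proofs use the identity $\mathcal R_T^*=\mathbb E[C_T^*(\mu(X))]$. It raises a measurability question, for which Scott (2010) refers to Steinwart (2007). We instead round $\mu$ to a geometric grid and obtain an explicit competitor to $f$. This takes one chain of inequalities, uses only $T\ge0$, and does not even require measurability of $C_T^*$.

The individual devices are familiar. Affine minorants underlie the textbook proof of Jensen's inequality, and linear bounds without an offset are studied by Frongillo and Waggoner (2021). Geometric rounding is standard in approximation algorithms (Papadimitriou and Yannakakis 2000).

## 3 Consequences for the $\Psi$-Transform

The results of this section are not needed for Theorem 2.1. For $\theta\in[0,1]$, let

$$\mu^\theta=\left(\tfrac{1+\theta}2,\tfrac{1-\theta}2\right),\qquad \tilde\psi(\theta)=G(\mu^\theta).$$

The biconjugate $\psi$ of $\tilde\psi$ is the transform of Bartlett et al. (2006) on $[0,1]$.

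**Corollary 3.1.** *For every nonnegative loss $T$:*

1. *$\kappa(s)=\sup_{0\le\theta\le1}\{s\theta-\tilde\psi(\theta)\}$, and $\Psi(v)=M\psi(v/M)$ for $v\in[0,M]$.*

2. *If $0<W<\infty$, then every measurable $f$ satisfies*
$$W\,\psi\!\left(\frac{\mathcal R(f)-\mathcal R^*}{W}\right)\le\mathcal R_T(f)-\mathcal R_T^*.$$

3. *$\Psi$ is positive definite if and only if $T$ is policy-calibrated.*

Wang (2026a, Table 1) observed the agreement of $\Psi$ and $\psi$ at $M=1$ for a list of losses. Part 1 shows that it always holds, so the constrained infimum in Definition 2.2 never has to be computed.

Part 2 replaces the bound $M$ by the mean $W$. It also follows from the change of measure described in Section 1, and we claim no priority for it. For the truncated quadratic loss, where $\psi(\theta)=\theta^2$, it reads

$$\mathcal R(f)-\mathcal R^*\le\{W(\mathcal R_T(f)-\mathcal R_T^*)\}^{1/2}.$$

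Wang (2026a) suggests that a policy-calibrated loss may have a transform that is not positive definite. By part 3, this cannot happen for finite $M$. It can happen if the constraint $\|\mu\|\le M$ is dropped. For the truncated quadratic loss, $G(\mu)=(\mu_1-\mu_{-1})^2/\|\mu\|$, and its infimum at a fixed difference is then zero.

## 4 Conclusions

The general excess risk theorem for OWL follows from a linear inequality whose offset is the conjugate already present in the definition of $\Psi$. Linearity lets the inequality pass through expectations, and homogeneity in the conditional means accounts for the reward weights. The resulting guarantee is nontrivial exactly for policy-calibrated losses. For these losses, a finite mean weight is enough for surrogate risk consistency to imply Bayes risk consistency.

## Supplementary Material

### S1 Proof of the Main Theorem

Taking $\mu=(v,0)$ and $p=0$ shows that $0\le\tilde\Psi(v)\le vT(0)$. By (2), therefore,

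$$0\le\kappa(s)\le|s|,\qquad 0\le\Psi(v)\le\tilde\Psi(v)\le vT(0).\tag{S1}$$

**Proof of Lemma 2.2.** If $\|\mu\|=M$ and $v=|\mu_1-\mu_{-1}|$, then (2) gives

$$sv\le\tilde\Psi(v)+M\kappa(s)\le G(\mu)+\kappa(s)\|\mu\|.$$

Both sides of (3) are positively homogeneous in $\mu$, so (3) holds for all $\mu$.

For (4), suppress the argument $x$ and put $r=\mu_{-\operatorname{sign}f}-\min_a\mu_a$. Then $0\le r\le\|\mu\|$, and $\mathbb E[r]=\mathcal R(f)-\mathcal R^*$ by (1). At every $x$,

$$sr+C_T^*(\mu)\le C_T(f,\mu)+\kappa(s)\|\mu\|.\tag{S2}$$

If $r=0$, this holds because $\kappa\ge0$. If $r>0$, then $r=|\mu_1-\mu_{-1}|$ and $f\cdot(\mu_1-\mu_{-1})\le0$. Hence $C_T^-(\mu)\le C_T(f,\mu)$, and (S2) follows from (3).

Fix $\varepsilon\in(0,1)$. Round each coordinate of $\mu(x)$ down to an integer power of $1-\varepsilon$, leaving zeros unchanged. The result $\nu(x)$ is measurable, takes countably many values, and satisfies $(1-\varepsilon)\mu\le\nu\le\mu$ coordinatewise. For each value $\nu$, choose $p_\nu$ with $C_T(p_\nu,\nu)\le C_T^*(\nu)+\varepsilon$. The function $g(x)=p_{\nu(x)}$ is then measurable. Since $T\ge0$,

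$$(1-\varepsilon)\,C_T(g,\mu)\le C_T(g,\nu)\le C_T^*(\nu)+\varepsilon\le C_T^*(\mu)+\varepsilon.$$

Insert this into (S2), take expectations, and use $\mathcal R_T(g)\ge\mathcal R_T^*$:

$$s\,(\mathcal R(f)-\mathcal R^*)+(1-\varepsilon)\mathcal R_T^*\le\mathcal R_T(f)+\kappa(s)W+\varepsilon.$$

Because $\mathcal R_T^*\le\mathcal R_T(0)=T(0)W<\infty$, letting $\varepsilon\downarrow0$ gives (4). $\square$

**Proof of Theorem 2.1.** *Part 1.* We have $0\le\mathcal R(f)-\mathcal R^*\le W\le M$ and $\kappa\ge0$. Thus (4) implies

$$s\,(\mathcal R(f)-\mathcal R^*)-M\kappa(s)\le\mathcal R_T(f)-\mathcal R_T^*.$$

Take the supremum over $s$.

*Part 2.* Let $\delta\in(0,1]$. Since $\Psi(\delta M)>0$, (2) provides an $s$ with $s\delta>\kappa(s)\ge0$. In particular, $s>0$. Dividing (2), (4), and (3) by $s$ gives, for all $\theta\in[0,M]$, all $f$, and all $\mu$,

$$\begin{aligned}
\theta&\le\Psi(\theta)/s+\delta M,\\
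\mathcal R(f)-\mathcal R^*&\le(\mathcal R_T(f)-\mathcal R_T^*)/s+\delta W,\\
|\mu_1-\mu_{-1}|&\le G(\mu)/s+\delta\|\mu\|.
\end{aligned}$$

a. If $\Psi(\theta_i)\to0$, the first line gives $\limsup_i\theta_i\le\delta M$ for every $\delta$, so $\theta_i\to0$. The converse follows from (S1).

b. If $\mathcal R_T(f_i)\to\mathcal R_T^*$, the second line gives $\limsup_i(\mathcal R(f_i)-\mathcal R^*)\le\delta W$ for every $\delta$, so $\mathcal R(f_i)\to\mathcal R^*$.

c. If $G(\mu)=0$, the third line gives $|\mu_1-\mu_{-1}|\le\delta\|\mu\|$ for every $\delta$, so $\mu_1=\mu_{-1}$. $\square$

### S2 Proof of Corollary 3.1

*Part 1.* Substituting $-p$ for $p$ shows that $G$ is symmetric in its two coordinates. Up to their order, every pair with $\|\mu\|\le M$ equals $t\mu^\theta$ for some $t\in[0,M]$ and $\theta\in[0,1]$. Inserting the definition of $\tilde\Psi$ into (2) gives

$$M\kappa(s)=\sup_{\|\mu\|\le M}\{s|\mu_1-\mu_{-1}|-G(\mu)\}=\sup_{0\le t\le M}\ t\sup_{0\le\theta\le1}\{s\theta-\tilde\psi(\theta)\}.$$

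The inner supremum is nonnegative because $\tilde\psi(0)=0$, so $t=M$ is optimal. Hence $\kappa$ is the conjugate of $\tilde\psi$, and for any $b>0$ and $v\in[0,b]$,

$$\sup_{s\in\mathbb R}\{sv-b\kappa(s)\}=b\,\psi(v/b).\tag{S3}$$

Take $b=M$.

*Part 2.* Take the supremum over $s$ in (4) and apply (S3) with $b=W$.

*Part 3.* One direction is Theorem 2.1, part 2c. For the other, we use the continuity argument of Bartlett et al. (2006). On $[0,1]$,

$$\tilde\psi(\theta)=\inf_{p\le0}C_T(p,\mu^\theta)-\inf_{p\in\mathbb R}C_T(p,\mu^\theta).$$

This includes $\theta=0$, where $C_T$ is even in $p$. Each term is a finite-valued infimum of affine functions of $\theta$. It is therefore concave and upper semicontinuous on $[0,1]$, and hence continuous.

Suppose $T$ is policy-calibrated. Given $v\in(0,M]$, choose $0<\delta<v/M$ and set $s=\min_{[\delta,1]}\tilde\psi>0$. The quantity $s\theta-\tilde\psi(\theta)$ is at most $s\delta$ for $\theta\le\delta$ and at most $0$ for $\theta\ge\delta$. By part 1, $\kappa(s)\le s\delta$, so

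$$\Psi(v)\ge s(v-\delta M)>0.$$

Finally, $\Psi(0)=0$ by (S1). $\square$
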